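\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Hierarchies of Optimal Control Systems\\ and Coupling through the Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An order reduction splits the extremal flow of an optimal control system into
a center (the factor system) and a subordinate system driven by it. We ask what
the center can transmit to the subordinate. Suppose that the energy of the full
system has compact sublevel sets. Suppose also that the factor has order at
least two and has enough hyperbolic periodic orbits whose multipliers are real,
differ in modulus and vary with the energy. We find all such hierarchies. Apart
from the homotopy class of the path of the center, the subordinate receives
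only the elapsed time and the cost accumulated by the center. The reducing map
may depend on the controls and is not assumed symplectic. For analytic systems
and maps, the condition on the factor holds for an open dense set of Tonelli
systems on any closed manifold of dimension at least two. For smooth ones it
holds generically on closed surfaces at high energy.
\end{abstract}

\section{Introduction}

Borovikov \cite{bo} defines an order reduction of an optimal control system as
a surjective submersion $(q,u)\mapsto(y,v)$ that takes its extremals to the
extremals of a system with fewer states. The map may mix states and controls,
and the induced map of Hamiltonian systems may ignore the symplectic structure.
In Example 1 of \cite{bo} the coordinate and the momentum of the factor even
Poisson commute.

Section 8 of \cite{bo} reads such a factorization as a hierarchy. The factor is
a center that moves autonomously, and the remaining variables form a
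subordinate system. For general dynamical systems the center can drive the
subordinate in any way at all. Here, however, the pair must itself solve a
variational problem, although the subordinate has no influence on the center.
So we fix the center and ask: {\it what can it transmit to a subordinate?}
Equivalently, we ask for all systems with a given factor. The question is
global, since near a nonsingular point of the center the whole hierarchy can be
rectified.

Earlier structure theorems restrict the map in advance. Second order equations
that project under maps of the state space were characterized in \cite{kt}.
Product structures for different costs with the same extremals on one state
space are studied in \cite{jmz}. The closest work that we know is \cite{dv}. It
starts from a symplectic fiber bundle, and decides in terms of invariant
connections when a projectable field is Hamiltonian for a symplectic form
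compatible with the bundle. The fibers of a factorization need not be
symplectic. Indeed, if the energy is allowed to be unbounded below, any
dynamics can be carried by commuting variables \cite{tc}.

We assume instead that the energy of the full system is confining, and that the
center has enough periodic orbits of a certain hyperbolic type. Proposition
\ref{main} then gives the complete list of hierarchies. In suitable coordinates
along the path of the center, the subordinate moves by the rule
$$
w(t)=g_h^{\,t}\,g_a^{-S(t)}\,w(0),\qquad S(t)=\int_0^tQ(y,v)\,dt ,
$$
where $g_a$ and $g_h$ are commuting Hamiltonian flows and $Q$ is the running
cost of the center. Thus the cost, which plays no part in the definition of a
morphism, turns out to be the signal that the hierarchy carries. Proposition
\ref{generic} shows that the condition on the center is generic for analytic
Tonelli systems of every order $\nu\ge2$, and for smooth ones of order two at
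high energy. For Tonelli systems we also derive a topological obstruction to
such reductions. If the state space of the factor is simply connected, we prove
that they preserve average optimality.

Several tools are classical. The model hierarchy uses Sternberg's minimal
coupling form \cite{gls}. Testing an invariant tensor on a key set of periodic
orbits is Poincar\'e's method, as developed in \cite{ko}. The creation of
homoclinic orbits from a normal form follows the idea of \cite{ze}.

\section{Factorization as a Hierarchy}

A non-degenerate Lagrangian system $LS$ in the sense of \cite{bo} is a problem
$$
\int_0^TL(q,u)\,dt\to extr,\qquad \dot q=f(q,u),\qquad q\in M,\quad \dim M=n,
$$
which the maximum principle turns into a Hamiltonian system $HS=(X,\omega,H)$.
Our main class consists of {\it Tonelli systems}: $M$ is closed and connected,
$\dot q=u$, and $L$ is superlinear in $u$ with $L_{uu}>0$. For them $X=T^*M$,
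the sets $\{H\le E\}$ are compact, and the Legendre transform identifies
morphisms of Lagrangian and of Hamiltonian systems. So we work with Hamiltonian
systems, and allow $X$ to be any symplectic manifold of dimension $2n$.

The Hamiltonian field of a function $f$ is defined by $i_{V_f}\omega=-df$. Its
flow is $g_f^t$, and $\{f_1,f_2\}=V_{f_1}f_2$. Everything is $C^\infty$ unless
it is called analytic.

The center is a system $HS'=(Y,\sigma,G)$. Throughout the paper we assume that
\begin{itemize}
\item $Y$ is connected, $\dim Y=2\nu\ge4$, and $\sigma=d\theta$;
\item the Hessian of $G$ is not the zero form at any critical point.
\end{itemize}
We put
$$
Q=\theta(V_G)-G .
$$
If $HS'$ comes from a non-degenerate Lagrangian system $LS'$ on $N$, then $Y$
is open in $T^*N$, $\theta=x_idy^i$, and $Q$ is the running cost along the
extremals. The condition on the Hessian is then automatic, because the rank of
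$G_{xx}$ is the number of controls.

\begin{definition}
A surjective submersion $\phi:X\to Y$ is a factorization if $\phi_*V_H=V_G$. It
is confined if $H$ is bounded below and the map $(\phi,H):X\to Y\times\R$ is
proper.
\end{definition}

If the sets $\{H\le E\}$ are compact, every $\phi$ is confined, and it stays
confined over any open subset of $Y$. For systems with fewer controls than
states these sets are not compact, and confinement is a real restriction.

We write $\bar f=f\circ\phi$, and use the same letter for a form on $Y$ and its
pullback. The quotient of the two Liouville measures is a smooth positive
measure $\mu_z$ on each fiber $\phi^{-1}(z)$. For a factorization, the flow of
$H$ preserves this family of measures.

\section{Cost Extensions}

Let $(F,\omega_F)$ be a symplectic manifold, not necessarily connected. Let $a$
and $h$ be functions on $F$ such that $\{a,h\}=0$ and $a$ has no zeros. On
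$Y\times F$ put
\begin{equation}\label{model}
\omega=d(a\theta)+\omega_F,\qquad H=aG+h .
\end{equation}

\begin{proposition}\label{converse}
The form $\omega$ is symplectic, and the Hamiltonian equations of
(\ref{model}) are
\begin{equation}\label{motion}
\dot z=V_G(z),\qquad \dot w=V_h(w)-Q(z)V_a(w),\qquad z\in Y,\quad w\in F .
\end{equation}
\end{proposition}

Proof. We have $\omega=a\sigma+da\wedge\theta+\omega_F$. The terms of
$\omega^n$ that contain $da\wedge\theta$ have odd degree along $Y$ and vanish.
Hence
\begin{equation}\label{volume}
\omega^n=\binom n\nu a^\nu\,\sigma^\nu\wedge\omega_F^{\,n-\nu}\ne0 .
\end{equation}
For a vector $W$ tangent to $F$,
\begin{equation}\label{contraction}
i_{V_G+W}\,\omega+dH=(Wa)\,\theta+\bigl(i_W\omega_F+dh-Q\,da\bigr).
\end{equation}
The bracket vanishes exactly when $W=V_h-QV_a$, and then $Wa=\{h,a\}=0$.
$\square$

\medskip
If the flows of $a$ and $h$ are complete, (\ref{motion}) integrates to the
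formula in the Introduction. This is so in the confined case, where the joint
levels of $a$ and $h$ are compact.

\begin{definition}
Let $\tilde Y$ be the universal cover of $Y$, and let $\pi_1(Y)$ act on $F$
preserving $\omega_F$, $a$ and $h$. The system (\ref{model}) on
$(\tilde Y\times F)/\pi_1(Y)$, with its projection to $Y$, is called a cost
extension of $HS'$. The function $a$ is its weight.
\end{definition}

Remark. One case is familiar in physics (see \cite{zb}). For
$G=\sqrt{1+|x|^2}$, $h=0$ and $p=ax$ with $a>0$, we get $H=\sqrt{a^2+|p|^2}$.
This is a relativistic particle whose mass is its internal energy $a$. Here
$-S$ is the proper time, and the internal motion is a clock.

\section{Classification of Confined Factorizations}

Put $d=\nu-1$. The multipliers of a periodic orbit of $HS'$ are the $2d$
eigenvalues of its linearized return map inside the energy level.

\begin{definition}
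A periodic orbit is a saddle if its multipliers $\lambda_i^{\pm1}$ are real and
$1<|\lambda_1|<\dots<|\lambda_d|$. A saddle of energy $E_0$ belongs to a family
of saddles parametrized by the energy $E$. It is drifting if none of the
functions $\lambda_i(E)$ is constant in a neighborhood of $E_0$.
\end{definition}

Let $D\subset Y$ be the union of all drifting saddles. We call $D$ a
{\it key set} if there is a point $z_*$ with the following property: an
analytic function on a connected neighborhood of $z_*$ that vanishes at the
points of $D$ is identically zero. We will use one of two conditions.
\begin{itemize}
\item[(S)] $D$ is dense in $Y$.
\item[(A)] $X$ is connected, both systems and $\phi$ are analytic, and $D$ is a
key set.
\end{itemize}

\begin{proposition}\label{main}
Let $\phi:X\to Y$ be a confined surjective submersion, and let (S) or (A) hold.
The following are equivalent:
\begin{enumerate}
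\item $\phi$ is a factorization of $HS$ onto $HS'$;
\item a diffeomorphism over $Y$ identifies $(X,\omega,H)$ with a cost extension
of $HS'$.
\end{enumerate}
\end{proposition}

Proof. (2) $\Rightarrow$ (1) is Proposition \ref{converse}.

(1) $\Rightarrow$ (2). Lemma \ref{brackets} of the next section provides a
smooth first integral $\kappa$ of $HS$ such that
\begin{equation}\label{conformal}
\phi_*V_{\bar f}=\kappa V_f,\qquad\mbox{that is,}\qquad
\{\bar f_1,\bar f_2\}=\kappa\,\overline{\{f_1,f_2\}}
\end{equation}
for all functions on $Y$. Let $f$ be one of the coordinates of a Darboux chart
on $Y$. Since $\nu\ge2$, the chart has a conjugate pair $f_1,f_2$ that commutes
with $f$. The Jacobi identity for $\bar f,\bar f_1,\bar f_2$ reduces to
$\{\bar f,\kappa\}=0$. Together with $\phi_*V_H=V_G$ this gives, for every $f$,
\begin{equation}\label{commute}
\{\bar f,\kappa\}=0,\qquad \{\bar f,H\}=\overline{\{f,G\}} .
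\end{equation}

On the open set $X^*=\{\kappa\ne0\}$ define
$$
a=1/\kappa,\qquad h=H-a\bar G,\qquad \omega_0=\omega-d(a\theta),\qquad
\hat V_f=aV_{\bar f}+\overline{\theta(V_f)}\,V_a .
$$
By (\ref{commute}), $\phi_*V_a=0$, so $\phi_*\hat V_f=V_f$. The value of
$\hat V_f$ at a point depends only on the value of $df$. Hence these fields
span a distribution $\Delta$ complementary to the fibers. From (\ref{commute})
and $\{a,H\}=0$ we obtain
$$
\hat V_fa=0,\qquad
\hat V_fh=a\overline{\{f,G\}}-a\overline{\{f,G\}}=0,
$$
$$
i_{\hat V_f}\,\omega=-a\,d\bar f-\overline{\theta(V_f)}\,da
=i_{\hat V_f}\,d(a\theta).
$$
Thus $\Delta\subset\ker\omega_0$.

The skew-orthogonal complement of a fiber is spanned by the vectors
$V_{\bar f}$. By (\ref{conformal}) it is complementary to the fiber on $X^*$.
So $\omega$ is nondegenerate on the fibers of $X^*$, where it coincides with
$\omega_0$. It follows that $\Delta=\ker\omega_0$. Since $\omega_0$ is closed,
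$\Delta$ is integrable.

Lift a compact path in $Y$ to a curve tangent to $\Delta$. Along the lift
$\kappa$ and $h$ are constant, so $H=a\bar G+h$ is bounded. By confinement the
lift stays in a compact subset of $X^*$, and so it exists over the whole path.
Hence $\Delta$ is a complete flat connection, and
$$
X^*=(\tilde Y\times F)/\pi_1(Y),
$$
where $F$ is a fiber of $X^*$. The functions $a,h$ are constant on the leaves
of $\Delta$, and $\omega_0$ is closed with kernel $\Delta$. So all three are
pulled back from $F$ and are invariant under the holonomy. This gives
(\ref{model}). Applying (\ref{contraction}) to $V_H=V_G+W$ gives $\{a,h\}=0$ on
$F$.

Thus $X^*$ is a cost extension. Lemma \ref{nozeros} will show that $X^*=X$,
which completes the proof. $\square$

\begin{corollary}
Let $Y\subset T^*N$, and let $\phi=(x,y)$ be a factorization as in Proposition
\ref{main}. Then the functions $ax_i$, $y^i$ satisfy the canonical commutation
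relations on $X$.
\end{corollary}

This follows from (\ref{conformal}) and (\ref{commute}). So the morphism fails
to preserve Poisson brackets only by a conserved scale of the momenta.

\section{Poisson Brackets of the Factor Variables}

\begin{lemma}\label{brackets}
Let $\phi$ be a confined factorization satisfying (S) or (A). Then
(\ref{conformal}) holds with a smooth first integral $\kappa$ of $HS$.
\end{lemma}

Proof. For $\xi\in X$ define an operator $R_\xi$ on $T_{\phi(\xi)}Y$ by
$R_\xi V_f=\phi_*V_{\bar f}(\xi)$. We must show that it is scalar. Since
$\sigma(RV_{f_1},V_{f_2})=\{\bar f_1,\bar f_2\}$ is skew, $R$ is self-adjoint:
$\sigma(Re,e')=\sigma(e,Re')$. Both flows are symplectic, so
\begin{equation}\label{equivariance}
R_{g_H^t\xi}=dg_G^t\,R_\xi\,(dg_G^t)^{-1}.
\end{equation}
In particular $\kappa=\operatorname{tr}R/2\nu$ is a smooth first integral.

A tensor identity in $R$, $V_G$ and the fiber derivatives of $R$ that holds on
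$\phi^{-1}(D)$ holds on all of $X$. Under (S) this is because $\phi^{-1}(D)$ is
dense. Under (A), take an analytic product chart $U\times B$ for $\phi$ at a
point over $z_*$. The identity holds on every slice $U\times\{b\}$, hence on an
open set, hence on $X$.

{\it Step 1. The operator over a saddle.} Let $z$ lie on a saddle of period
$T$, and put $A=d_zg_G^T$. Then
$$
T_zY=C_0\oplus C_1\oplus\dots\oplus C_d .
$$
Here $C_0\ni V_G$ is the generalized eigenspace of $A$ for the eigenvalue $1$,
and $C_i$ is spanned by the eigenvectors for $\lambda_i^{\pm1}$. All the $C_i$
are symplectic planes.

Let $\phi(\xi)=z$. By confinement the trajectory of $\xi$ stays in a compact
set. By (\ref{equivariance}) the operators $A^kR_\xi A^{-k}$,
$k\in\mathbb Z$, are bounded. Distinct eigenvalues of $A$ have distinct moduli,
so a nonzero block of $R_\xi$ between two different generalized eigenspaces
would grow exponentially in one direction of time. Hence $R_\xi$ preserves each
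$C_i$. Self-adjointness gives $\sigma(Re,e)=0$ for all $e$, so $R_\xi$ acts on
the plane $C_i$ as a scalar $c_i(\xi)$.

The splitting does not depend on the point $\xi$ of the fiber. Therefore
\begin{equation}\label{identities}
RV_G\wedge V_G=0,\qquad [R,\partial_WR]=0\quad\mbox{for }W\in\ker\phi_* .
\end{equation}
The derivative makes sense because along a fiber $R$ acts in one vector space.
These identities hold on $\phi^{-1}(D)$, and so on $X$.

{\it Step 2. A non-scalar operator splits the factor locally.} Suppose that
$z\in D$ and $c_i(\xi)\ne c_0(\xi)$ for some $i$. Take a small circle in
$\mathbb C$ around $c_i(\xi)$. On a small connected product neighborhood
$O=U\times B$ of $\xi$, let $P$ be the spectral projector of $R$ for the part
of the spectrum inside the circle. By (\ref{identities}),
$$
\partial_WP=\frac1{2\pi\mathrm i}\oint(\zeta-R)^{-1}\,\partial_WR\,
(\zeta-R)^{-1}d\zeta
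=\frac{\partial_WR}{2\pi\mathrm i}\oint(\zeta-R)^{-2}d\zeta=0 .
$$
So $P$ is a smooth field of projectors on $U\subset Y$. The vector $V_G$ is an
eigenvector of $R$ with eigenvalue near $c_0(\xi)$, and $P$ is self-adjoint.
Hence on $U$
\begin{equation}\label{kills}
PV_G=0,\qquad dG\circ P=0 .
\end{equation}

The map $g_H^T$ preserves the fiber $\phi^{-1}(z)$, the measure $\mu_z$, and
the compact subsets $\{H\le E\}$ of the fiber. By Poincar\'e recurrence, some
point of $O$ over $z$ returns to $O$ at a time $kT$ with $k\ge1$. Apply
(\ref{equivariance}) near that point. We find that $dg_G^t$ takes $P(z')$ to
$P(g_G^tz')$ for all $(z',t)$ near $(z,kT)$.

{\it Step 3. The splitting prevents drift.} Let $z(E)$ be a smooth curve
through $z$ such that $z(E)$ lies on the saddle of energy $E$, and let $T(E)$
be the period. Near $z$ put
$$
\Phi(z')=g_G^{\,kT(G(z'))}(z').
$$
This local diffeomorphism fixes every $z(E)$. Its differential differs from
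that of the flow by a multiple of $V_G\otimes dG$. By (\ref{kills}), $\Phi$
preserves $P$, and on $\operatorname{im}P$ the two differentials agree. So the
eigenvalues of $d\Phi$ on $\operatorname{im}P(z(E))$ are
$\lambda_j(E)^{\pm k}$, for those $j$ with $c_j(\xi)=c_i(\xi)$. None of them is
$1$. The vector $P\,dz/dE$ is fixed by $d\Phi$, so it is zero. Thus the curve
$z(E)$ is tangent to $\ker P$.

For sections $Z$ of $\ker P$ and $V$ of $\operatorname{im}P$, put
$\nabla_ZV=P[Z,V]$, as in the definition of the Bott connection. This
expression is linear over functions in $Z$ and satisfies the Leibniz rule in
$V$. It therefore defines parallel transport in $\operatorname{im}P$ along
curves tangent to $\ker P$. No integrability is needed for this. The map $\Phi$
preserves $\nabla$ and fixes the curve $z(E)$ pointwise. So $d\Phi$ takes
parallel sections along the curve to parallel sections, and its matrix in a
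parallel frame is constant.

Hence $\lambda_i(E)$ is constant near $G(z)$, contrary to $z\in D$. We conclude
that $R=\kappa\,\mathrm{Id}$ on $\phi^{-1}(D)$, and therefore on $X$. $\square$

\section{Finiteness of the Weight}

Relations (\ref{conformal}) and (\ref{commute}) say that $(\phi,\kappa)$ is a
Poisson map to the Heisenberg--Poisson manifold $Y\times\R$ of \cite{we}. For a
general map of this kind $\kappa$ can vanish. Its zeros are the points where
all the factor variables commute, as in Example 1 of \cite{bo}. Confinement
excludes them.

\begin{lemma}\label{nozeros}
Under the assumptions of Lemma \ref{brackets}, $\kappa$ has no zeros.
\end{lemma}

Proof. We use the structure of $X^*$ established above. Normalize $H\ge0$, and
let $X_+$, $X_-$, $X_0$ be the sets where $\kappa$ is positive, negative and
zero.

Let $\xi\in X_0$. By (\ref{conformal}) and (\ref{commute}), the trajectory of
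$V_{\bar f}$ through $\xi$ stays in $X_0$ and in one fiber. Along it $H$
changes at the constant rate $\{f,G\}(\phi(\xi))$. By confinement the
trajectory exists for all time, and $H\ge0$ forces the rate to be zero. As $f$
is arbitrary, $X_0$ lies over the critical set of $G$. That set has no
interior, by the assumption on the Hessian, so $X_0$ has no interior.

The leaf of $\Delta$ through $\xi\in X^*$ passes over every $z\in Y$, at a
point where $H$ equals
\begin{equation}\label{transport}
H(\xi)+a(\xi)\bigl(G(z)-\bar G(\xi)\bigr).
\end{equation}
This number is nonnegative. So $\bar G-G(z)\le\kappa H$ on $X_+$, and
$G(z)-\bar G\le|\kappa|H$ on $X_-$, for all $z$. It follows that
$X_0\cap\overline{X_+}$ lies over global minima of $G$, and
$X_0\cap\overline{X_-}$ over global maxima.

Suppose that $\xi_0\in X_0$, and put $z_0=\phi(\xi_0)$. Changing the signs of
$\theta$ and $G$ keeps $V_G$ and changes the sign of $\kappa$. So we may assume
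that $\xi_0\in\overline{X_+}$ and that $z_0$ is a minimum. Over the
neighborhood $U=\{G<\sup G\}$ of $z_0$ the set $X_-$ is closed. Hence
$X'=\phi^{-1}(U)\setminus X_-$ is open and closed in $\phi^{-1}(U)$.

Since the Hessian at $z_0$ is nonzero, there is a smooth curve with $z(0)=z_0$
and $G(z(s))=G(z_0)+s^2$. Let $k=2(n-\nu)$ be the dimension of the fibers, fix
$E>H(\xi_0)$, and put
$$
J(s)=\int_{X'\cap\,\phi^{-1}(z(s))}(E-H)_+^{2k+1}\,d\mu_{z(s)} .
$$
The integrand is $C^{2k}$ and its support is proper over $U$, so $J\in C^{2k}$.

For $s\ne0$ the point $z(s)$ is not critical, and the domain of integration
lies in $X_+$. Parallel transport identifies it with
$F_+=X_+\cap\phi^{-1}(z_0)$, and by (\ref{volume}) it preserves the measures.
So (\ref{transport}) gives
$$
J(s)=j(s^2)\quad(s\ne0),\qquad
j(r)=\int_{F_+}(E-H-ra)_+^{2k+1}\,d\mu_{z_0}.
$$
Let $s\to0$. Continuity of $J$ and monotone convergence give $J(0)=j(0)$. Hence
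$X_0$ has measure zero in the fiber near $\xi_0$. If $k=0$, this is already a
contradiction.

Let $k>0$. An even function of class $C^{2k}$ is a $C^k$ function of $s^2$
\cite{wh}. So $j^{(k)}(r)$ is bounded as $r\to0+$. For $r>0$ we may
differentiate under the integral, because $a\le E/r$ on the support. Monotone
convergence then gives
$$
\int_{F_+}\kappa^{-k}(E-H)_+^{k+1}\,d\mu_{z_0}<\infty .
$$
But $F_+$ has full measure near $\xi_0$, and there
$\kappa\le C\operatorname{dist}(\cdot,\xi_0)$. In dimension $k$ the integral
diverges. This contradiction shows that $X_0$ is empty. $\square$

\section{Generic Factor Systems}

We describe Tonelli systems by their Hamiltonians and use the Whitney
$C^\infty$ topology. Analytic Hamiltonians are dense in it \cite[Ch.~2]{hi}.

\begin{proposition}\label{generic}
Let $N$ be a closed connected analytic manifold of dimension $\nu\ge2$.
\begin{enumerate}
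\item There is an open dense set $\mathcal U$ of Tonelli Hamiltonians on $T^*N$
such that $D$ is a key set for every analytic $G\in\mathcal U$.
\item If $\nu=2$, then for a residual set of Tonelli Hamiltonians the drifting
saddles are dense in the connected region $Y=\{G>c_G\}$. Here $c_G$ is the
maximum of $G$ on the zero section.
\end{enumerate}
\end{proposition}

The first part rests on a criterion involving one family of homoclinic orbits.
Consider a family of saddles with positive multipliers, with $E$ in a compact
interval $I$. Let $\Pi_E$ be their return maps, with fixed points $o_E$. Assume
that $\Pi_E$ has a transverse homoclinic point $b_E$, continuous in $E$. We
impose three conditions.
\begin{itemize}
\item[(H1)] $\lambda_d<\lambda_1^2$ on $I$, and the functions
$1,\log\lambda_1,\dots,\log\lambda_d$ are linearly independent on $I$.
\item[(H2)] Over the closure of the orbit of $b_E$, the tangent bundle of the
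section has a continuous invariant splitting into lines.
\item[(H3)] In the coordinates that make $\Pi_E$ linear and diagonal on the
unstable manifold, no coordinate of $b_E$ is zero. The same holds on the stable
manifold.
\end{itemize}
To explain (H3), take a chart of the unstable manifold in which the linear part
of $\Pi_E$ is $\Lambda=\operatorname{diag}(\lambda_i)$. Because
$\lambda_d<\lambda_1^2$, the maps $\Lambda^k\Pi_E^{-k}$ converge, uniformly for
nearby systems. Every smooth diagonalizing linearization equals this limit up
to scaling of the coordinates. The stable manifold is treated in the same way.

The splitting in (H2) is hyperbolic and dominated, since it is so at $o_E$.
Such a splitting persists on nearby compact invariant sets of nearby maps
\cite[App.~B]{bdv}. Hence the set $\mathcal U$ of Hamiltonians that have a
family satisfying (H1)--(H3) is open.

\begin{lemma}\label{key}
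If $G\in\mathcal U$ is analytic, then $D$ is a key set.
\end{lemma}

Proof. Close up a segment of $m$ points of the homoclinic orbit, centered at
$b_E$. For large $m$ the shadowing lemma \cite{kh} gives a unique periodic
orbit $\gamma_{m,E}$ that follows this segment. It is continuous in $E$, and
the error tends to zero uniformly on $I$. The splitting (H2) extends to it. So
it is a saddle, and
$$
\frac1m\log|\lambda_i(\gamma_{m,E})|\to\log\lambda_i(E).
$$
By (H1), for large $m$ its multipliers are nonconstant functions of $E$. They
are analytic, so $\gamma_{m,E}\subset D$ for all $E\in I$.

By (H1) and analyticity, the numbers $\log\lambda_i(E)$ are rationally
independent for all but countably many $E$. Fix such an $E$. The
Sternberg--Chen theorem says that formally conjugate hyperbolic germs are
smoothly conjugate \cite[\S6.6]{kh}. Applied to the Poincar\'e--Dulac normal
form, it gives smooth coordinates near $o_E$ in which
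$$
\Pi_E:\ u_i\mapsto A_iu_i,\quad s_i\mapsto B_is_i .
$$
Here $A_i,B_i$ are smooth functions of $u_1s_1,\dots,u_ds_d$, with
$A_i(0)=\lambda_i$ and $B_i(0)=\lambda_i^{-1}$.

Choose points $(0,s^*)$ and $(u^*,0)$ of the homoclinic orbit near $o_E$. By
(H3), all $s_i^*$ and $u_i^*$ are nonzero. For all large $k,l$, one of the
orbits $\gamma_{m,E}$ travels inside the chart from near $(0,s^*)$ to near
$(u^*,0)$ in $k+l$ steps. During this passage the products $u_is_i$ are
exponentially small in $k+l$. So after $l$ steps it is at a point
$z_{k,l}\in D$ with
$$
u_i=\lambda_i^{-k}(u_i^*+o(1)),\qquad s_i=\lambda_i^{-l}(s_i^*+o(1)).
$$

Choose $\tau>0$ such that the $2d$ numbers $\log\lambda_i$, $\tau\log\lambda_i$
are rationally independent, and put $l=\lfloor\tau k\rfloor$. At $z_{k,l}$ the
monomial $u^\alpha s^\beta$ has exact order $e^{-k\varrho}$, where
$\varrho=\sum(\alpha_i+\tau\beta_i)\log\lambda_i$. These exponents are distinct
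and tend to infinity with the degree. If a smooth function has a nonzero Taylor
series at $o_E$, its monomial with the least $\varrho$ dominates, and the
function is nonzero at $z_{k,l}$ for large $k$.

Now let $z_*=o_{E_0}$ with $E_0$ interior to $I$. Let $f$ be analytic near
$z_*$ and vanish on $D$. For $E$ as above and near $E_0$, apply the last
paragraph to $f\circ g_G^t$ for all small $t$. The restriction of $f$ to
$\{G=E\}$ is flat at $o_E$, so it vanishes near $o_E$. In an analytic
coordinate box with $G$ as one coordinate, $f$ thus vanishes on a dense set of
slices. Hence $f=0$. $\square$

\medskip
Proof of Proposition \ref{generic}. We use the standard fact that a small
symplectic change of the return maps on a ball, smooth in $E$, is realized on a
smaller ball and interval by a small change of $G$. Indeed, write the change as
the map generated by a small Hamiltonian $K_1(t,E,\zeta)$, and cut $K_1$ off.
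In a flow box with canonical coordinates $(t,G,\zeta)$, define the new
Hamiltonian $G'$ by $G'=G+K_1(t,G',\zeta)$.

1. It remains to show that $\mathcal U$ is dense. All perturbations will be
supported near a minimum of $G$ and small in $C^r$, for an arbitrary fixed $r$.

Make the minimum nondegenerate, with rationally independent frequencies. Pass
to the Birkhoff normal form of order $r$ and cut off the remainder in a small
ball. Near the minimum $G$ is now a function of the actions. By adding a small
quadratic form in the actions, make it isoenergetically nondegenerate. Then
some invariant $\nu$-torus, of energy $E_0$, consists of periodic orbits.

After an integer change of action-angle variables, the return maps near this
torus are
$$
(\vartheta,J)\mapsto(\vartheta+K_J(J,E),\,J),\qquad J\in\R^d,
$$
and the torus corresponds to a nondegenerate critical point of $K(\cdot,E_0)$.
Apply the Morse lemma with the parameter $E$ to $K$. Extend this change of $J$
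to a canonical change, linear in $\vartheta$. Near the origin the return map
becomes a product of $d$ plane shears
$(\vartheta_i,J_i)\mapsto(\vartheta_i\pm J_i,J_i)$.

Fix a small $\delta>0$. As $\varepsilon\to0+$, the time one map of the plane
Hamiltonian
$$
\tfrac12J^2-\varepsilon\vartheta^2(\delta-\vartheta)
$$
tends to the shear with the plus sign. It has a hyperbolic fixed point with a
multiplier $\lambda>1$, and a homoclinic loop of size about $\delta$. Compose
it with a small rotation about one point of the loop, cut off in a small disk.
That point becomes a transverse homoclinic point. Use this map, or its inverse,
in place of each shear. Finally, change the $i$-th map near its fixed point so
that
$$
\log\lambda_i(E)=\log\lambda+\eta\bigl(i+(E-E_0)^i\bigr),
$$
with $\eta>0$ so small that the homoclinic points persist.

On a small interval $I$ the product map satisfies (H1). Take for $b_E$ the
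product of the $d$ homoclinic points. The tangent lines to the stable and
unstable curves of the plane maps give (H2). No component of $b_E$ is the fixed
point, which gives (H3). So the perturbed Hamiltonian lies in $\mathcal U$.

2. Let $O$ belong to a countable base of $T^*N$. Consider the Hamiltonians for
which either $G<c_G$ somewhere in $O$, or $O$ meets a saddle with
$d\lambda_1/dE\ne0$. They form an open set, and it suffices to show that this
set is dense.

We may assume that $O$ meets a level $G=E>c_G$. This level is fiberwise
star-shaped, so $\theta$ is a contact form on it, and nearby multiples of
$\theta$ correspond to nearby hypersurfaces. Irie's closing lemma
\cite[Lemma 3.1]{ir} states that on a closed contact three-manifold a periodic
Reeb orbit through a given open set can be created by multiplying the form by a
function $C^\infty$-close to $1$. So after a perturbation a periodic orbit
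meets $O$.

If this orbit is not hyperbolic, make it elliptic with irrational rotation
number and nonzero twist, and cut off the remainder of its Birkhoff normal
form. The return map then has circles of parabolic periodic points arbitrarily
near the fixed point. A further perturbation makes one of these orbits
hyperbolic. A last one, depending on $E$, gives $d\lambda_1/dE\ne0$. $\square$

\medskip
{\bf Example 1.} The cost can really be transmitted. Let $Q(y,\dot y)$ be a
Tonelli Lagrangian on $N$. Let $\ell:\R\to\R$ be the Legendre transform of
$h(a)=a^2/2-\log a$, $a>0$. On $N\times S^1$ consider
$$
\int_0^T\ell\bigl(\dot s+Q(y,\dot y)\bigr)\,dt\to extr .
$$
Since $\ell'>0$ and $\ell''>0$, the integrand is strictly convex in the
velocities, though not superlinear. The momenta are $a=\ell'$ and $p=ax$, where
$x=Q_{\dot y}$. So $\omega=d(a\theta)+da\wedge ds$ and $H=aG+h(a)$. The sets
$\{H\le E\}$ are compact, and $\dot s=h'(a)-Q$.

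If the center has a drifting saddle, no shift of $s$ by a function on $T^*N$
makes $\dot s$ depend on $a$ and $G$ alone. Otherwise $Q=c(G)+V_Gf$ for some
$c$ and $f$. Define a field $Z$ by $i_Z\sigma=\theta-df$. Then
$L_Z\sigma=\sigma$ and $ZG=G+c(G)$. Since $Z$ expands volume, it cannot be
tangent to a regular level of $G$. So its flow moves regular levels to other
levels and takes orbits to orbits. This keeps the multipliers constant, which
is a contradiction.

\medskip
{\bf Example 2.} Confinement cannot be dropped. For any function $f$, the
system $\dot z=V_G$, $\dot s=f(z)$ has a Hamiltonian lift to $T^*(Y\times\R)$,
with a Hamiltonian linear in the momenta (compare \cite{tc}). The lift has
$HS'$ as a factor and receives the arbitrary signal $f$. All the factor
variables commute, so it is not a cost extension.

\medskip
{\bf Example 3.} Drift cannot be dropped. Let $N$ be a closed negatively curved
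surface, let $X=Y$ be $T^*N$ without the zero section, and let $G=|x|^2/2$.
Saddles are dense, but none of them drifts. The map $(p,q)\mapsto(|p|^2p,q)$ is
a confined factorization of $H=|p|^4/4$ onto $G$, and it violates
(\ref{conformal}). A product with a free rotor turns it into a proper order
reduction.

\section{State Spaces, Optimality and Factorization}

In this section $LS$ and $LS'$ are Tonelli systems on $M$ and $N$, with
$2\le\nu<n$, and $\phi:T^*M\to T^*N$ is a factorization satisfying (S) or (A).
By Proposition \ref{generic} this covers all analytic reductions of analytic
Tonelli systems onto an analytic factor from $\mathcal U$. The map $\phi$ need
not induce any map from $M$ to $N$. Nevertheless the state space splits up to
homotopy.

\begin{corollary}
The universal cover of $M$ is homotopy equivalent to the product of the
universal cover $\tilde N$ and another manifold. If $M$ is simply connected,
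its rational cohomology ring needs at least two generators. In particular $M$
is not a sphere or a complex or quaternionic projective space.
\end{corollary}

Proof. For a component $F_0$ of $F$, the map $T^*\tilde N\times F_0\to T^*M$ is
a covering. This gives the first claim. If $M$ is simply connected, the map is
a diffeomorphism. The function $H=aG+h$ is bounded on the closed set
$\tilde N\times\{w\}$, so $\tilde N$ is compact. Hence
$H^*(M)=H^*(\tilde N)\otimes H^*(F_0)$, where the two factors have top degrees
$\nu>0$ and $n-\nu>0$. $\square$

\medskip
A morphism is only required to preserve extremality. A stationary regime, that
is, a compactly supported invariant probability measure, is called
{\it optimal} if it has the least mean running cost. These are Mather's
minimizing measures \cite{ma}. They are known to be invariant under exact
symplectic changes of variables \cite{be}. The next statement concerns maps
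that are not symplectic and that lower the dimension.

\begin{corollary}
If $N$ is simply connected, $\phi$ takes optimal regimes of $LS$ to optimal
regimes of $LS'$.
\end{corollary}

Proof. Here $X=Y\times F$. Also $a>0$, because $G$ is unbounded above and $H$
is bounded below. Let $\theta_F$ be the restriction of $p\,dq$ to one fiber.
The form $p\,dq-a\theta-\theta_F$ is closed and vanishes on that fiber. Since
$Y$ is simply connected, it equals $df$ for some $f$. By (\ref{motion}) the
running cost $L=(p\,dq)(V_H)-H$ is
$$
L=\alpha Q+\beta+V_Hf,\qquad
\alpha=a-\theta_F(V_a),\quad \beta=\theta_F(V_h)-h .
$$

Let $\rho$ be an optimal regime of $LS$. The flows of $a$ and $h$, acting on
$F$, are Hamiltonian flows on $X$ that preserve $H$ and $\phi$. They change $L$
only by a derivative along $V_H$, so they preserve mean costs. Averaging over
this action of $\R^2$, we may assume that $\rho$ is invariant under it, without
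changing $\phi_*\rho$.

Since $V_G=V_H-V_h+QV_a$ and $V_aQ=0$, the measure $\rho$ is then invariant
under the flow of $G$ on the first factor as well. Decompose $\rho$ into
ergodic components for the resulting action of $\R\times\R^2$. For each
component, the conditional measures on $F$ are invariant along an ergodic flow
on $Y$, so they are constant. Thus the component is a product
$\rho'\times\rho''$. Such products are invariant under the flow of $H$, so
almost all of them are optimal.

Fix an optimal component. For any regime $\rho_1$ of $LS'$, the product
$\rho_1\times\rho''$ is a regime of $LS$ with mean cost
$$
\int\alpha\,d\rho''\cdot\int Q\,d\rho_1+\int\beta\,d\rho'' .
$$
Let $\rho_1$ be carried by a level $G=E$, and let $E\to\infty$. Then
$H\to\infty$ on the support of the product, so by superlinearity both $Q$ and
$L$ tend to $+\infty$ there. Hence $\int\alpha\,d\rho''>0$. Optimality of
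$\rho'\times\rho''$ now forces $\rho'$ to minimize $\int Q\,d\rho_1$. So
$\phi_*\rho$ is an average of optimal regimes, and is optimal. $\square$

\section{Conclusion}

We fixed the factor system and described all confined systems that reduce to
it, provided that its drifting saddles are dense or, in the analytic category,
form a key set. They are cost extensions. The subordinate carries two commuting
Hamiltonian flows. One is run by time, and the other by the accumulated cost of
the center. The weight of the center is a nonvanishing first integral, so the
commuting factor variables found in \cite{bo} cannot occur in this setting.

The examples show that both confinement and drift are needed. In particular,
factors with a scaling symmetry, such as geodesic flows, are not covered. We
also leave open whether the weight can be nonconstant when the full system is
superlinear and not merely strictly convex.

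\end{document}
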